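\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{{\mathrm T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\hQ}{\widehat{\mathcal Q}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The Critical Bandwidth of Distributed Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly smoothed algorithm of Tan, Battey and Zhou fits a $p$-dimensional quantile regression to $N$ observations, held in batches of size $n$, by repeatedly minimizing a shifted and kernel-smoothed loss on one machine. Its guarantees require a local bandwidth of order at least $\sqrt{p/n}$. We ask how much smoothing the algorithm needs, and find a phase transition at the much smaller scale $p/n$. For sub-Gaussian covariates, a local bandwidth of this order gives the full-sample rate with no global smoothing, whereas without local smoothing the error stalls at order $p/n$. When all but a fixed number of covariates are Gaussian and independent of the error, we locate the transition exactly. As $p/n\to0$, the critical bandwidth is $c_Kp/\{nf(0)\}$, where $f$ is the error density and $c_K$ is explicit; it equals $3+2\sqrt2$ for the uniform kernel. Above it, convergence is geometric from every starting point in a ball of constant radius. Below it, the pooled estimator is unstable. We also find the smallest ratio $n/p$ at which any kernel can succeed, which is about $24.5$ for median regression with normal errors. The main step is a rearrangement inequality showing that the smoothed loss is, to leading order, least curved at the true parameter.
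\end{abstract}

\section{Introduction}

A standard way to fit a model to data held on $m$ machines is to let one machine supply curvature and all of them supply gradients. In each round, the first machine minimizes its own loss plus a linear term that corrects its gradient to the global one \citep{SSZ2014,JLY2019}. The check loss of quantile regression is piecewise linear, so it has no curvature to supply. \citet{TBZ2022} addressed this by convolving the local loss with a kernel of bandwidth $b$ and the global loss with a kernel of bandwidth $h$. They proved that a few rounds then attain the full-sample rate $\sqrt{p/N}$.

Their theory requires $h\gtrsim\sqrt{p/N}$, $b\gtrsim\sqrt{p/n}$, an initial error of order at most $b$, and $n\gtrsim p$ with an unspecified constant. All of these conditions are sufficient ones. They leave open how little smoothing the algorithm can tolerate, what goes wrong below that level, and how small the first machine may be. This paper answers these questions.

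We first determine the order of the critical bandwidth. If $b$ exceeds a constant multiple of $p/n$, the iterates reach the full-sample rate geometrically from any starting point in a fixed ball, even with $h=0$. For smaller $b$ they still reach accuracy $p/n+\sqrt{p/N}$, and for $b=0$ the term $p/n$ cannot be removed.

We then determine the constant, for designs that are Gaussian apart from a fixed number of covariates. The behavior of the algorithm is governed by the single number
\begin{equation}\label{Lambda}
\Lambda=\frac1{f(0)}\sup_{\lambda>0}\left\{\EE\,\frac{\lambda K_b(\varepsilon)}{\lambda+K_b(\varepsilon)}-\frac{\lambda p}{n}\right\},
\end{equation}
where $\varepsilon$ is the regression error, $f$ is its density and $K_b$ is the rescaled kernel. The algorithm converges if $\Lambda>1/2$ and is unstable if $\Lambda<1/2$. For the uniform kernel and small $p/n$, this says that the smoothing window must contain more than $(6+4\sqrt2)p\approx11.66\,p$ of the local errors.

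The number $\Lambda$ is the lower spectral edge of the normalized local Hessian at the true parameter, so linearization suggests the criterion. The difficulty is to prove that it is sufficient. Near the threshold the Hessian does not concentrate, and it changes by a constant amount when the parameter moves by $p/n$. The usual starting point is at distance $\sqrt{p/n}$, far outside this range. We show that the average curvature along every segment from the true parameter, up to a constant length, is essentially at least $\Lambda$. The proof combines Gordon's comparison theorem with a rearrangement inequality that loses nothing in the constant.

\medskip\noindent
{\sc Notation}: We write $|\cdot|$ for the Euclidean norm, $\|u\|_A=(u^\T Au)^{1/2}$ and $a_+=\max(a,0)$. The letters $c,C$ denote positive constants that do not depend on $(n,N,p,b,h)$ and may change between occurrences. We write $a\lesssim a'$ for $a\le Ca'$, and $a\asymp a'$ if also $a'\lesssim a$.

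\section{A Phase Transition in the Local Bandwidth}

\subsection{The shifted conquer iteration}

Let $(y_i,x_i)$, $i=1,\dots,N$, be independent copies of $(y,x)\in\RR\times\RR^p$, where the first coordinate of $x$ is $1$ and
\[
y=x^\T\beta^*+\varepsilon,\qquad \PP(\varepsilon\le0\mid x)=\tau\in(0,1).
\]
There are $m\ge2$ machines with $n=N/m$ observations each, and the first holds observations $1,\dots,n$. Let $\rho_\tau(u)=u\{\tau-\one(u<0)\}$ and $K_b(u)=K(u/b)/b$. The convolution-smoothed, or \emph{conquer}, loss is $\ell_b=\rho_\tau*K_b$ \citep{HPTZ2023}, and we set $\ell_0=\rho_\tau$. The local and global losses are
\[
\hQ_{1,b}(\beta)=\avg\ell_b(y_i-x_i^\T\beta),\qquad
\hQ_h(\beta)=\frac1N\sum_{i=1}^N\ell_h(y_i-x_i^\T\beta).
\]
The iteration of \citet{TBZ2022}, run without a stopping rule, is
\begin{equation}\label{iter}
\beta^{(t+1)}\in\argmin_{\beta\in\RR^p}\Bigl\{\hQ_{1,b}(\beta)-\bigl\langle\nabla\hQ_{1,b}(\beta^{(t)})-\nabla\hQ_h(\beta^{(t)}),\beta\bigr\rangle\Bigr\}.
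\end{equation}
Each step costs one round of communication. When a bandwidth is zero, $\nabla$ stands for an arbitrary subgradient. We call any sequence satisfying \eqref{iter} an \emph{orbit}. The objective in \eqref{iter} can be unbounded below, so we say that the iteration is \emph{well defined} from $\beta^{(0)}$ if the minimum is attained at every step, whatever choices were made earlier.

We use the following conditions.

\medskip\noindent
(C1). The conditional density $f(\cdot\mid x)$ of $\varepsilon$ is $l_0$-Lipschitz, and $f(0\mid x)\ge\underline f>0$, almost surely.

\smallskip\noindent
(C2). The kernel $K$ is a bounded, even probability density with finite variance, and is non-increasing on $[0,\infty)$.

\smallskip\noindent
(C3). The matrix $\Sigma=\EE(xx^\T)$ is positive definite, and $\PP(|x^\T u|\ge\upsilon_1t\|u\|_\Sigma)\le2e^{-t^2/2}$ for all $u\ne0$ and $t\ge0$.

\medskip\noindent
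Conditions (C1) and (C3) are those of \citet{TBZ2022}. Condition (C2) adds monotonicity, which the usual kernels satisfy. By (C1), every conditional density is bounded by $f_\infty=l_0^{1/2}$. Write $f$ for the marginal density of $\varepsilon$, $H=\EE\{f(0\mid x)xx^\T\}$ and $\Theta(r)=\{\beta:\|\beta-\beta^*\|_\Sigma\le r\}$.

\subsection{The order of the critical bandwidth}

\begin{theorem}\label{thm:order}
Under Conditions (C1)--(C3), there are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $p\le q\le cn$ and $0\le b,h\le c$. With probability at least $1-Ce^{-q}$, the iteration is well defined from every $\beta^{(0)}\in\Theta(c)$, and each such orbit satisfies, for all $t\ge0$,
\[
\|\beta^{(t)}-\beta^*\|_\Sigma\le C\Bigl\{(1-c)^t\|\beta^{(0)}-\beta^*\|_\Sigma+\sqrt{\frac qN}+h^2+\frac qn\,\one\Bigl(b<\frac{Cq}{n}\Bigr)\Bigr\}.
\]
\item[(ii)] With probability at least $1-Ce^{-cp}$, every $\beta$ that fits $p$ observations of the first machine exactly satisfies $\|\beta-\beta^*\|_\Sigma\ge cp/n$.
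\end{enumerate}
\end{theorem}

When $b=0$, the step \eqref{iter} is a linear program, and its basic solutions fit $p$ local observations exactly. Part (ii) then applies to every iterate after the initial one. So the error without local smoothing is at least of order $p/n$, however many machines and rounds are used. For fixed $p$, this is also the order of the bias that limits simple averaging \citep{VCC2019}. The two bandwidths thus play different roles: $h$ may be zero, but $b$ may not.

\subsection{The exact threshold}

To identify constants we let $n\to\infty$. The distribution of $(y,x)$ and the values of $p,N,b,h$ may vary with $n$, while $\tau$, $K$ and the constants in (C1) and (C3) stay fixed.

\medskip\noindent
(C4). We have $p<n$, $\log n=o(p)$ and $p/n\lesssim b\lesssim1$. The covariates split as $x=(x_A,x_B)$, where $x_A$ has fixed dimension $k$ and contains the intercept, and $x_B$ is centered Gaussian and independent of $(x_A,\varepsilon)$. Either $b\to0$, or $\varepsilon$ is independent of $x$.

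\medskip\noindent
When $b\to0$, this allows arbitrary heteroscedasticity through $x_A$, subject to (C1). Our main technical result identifies the constant of restricted strong convexity of the local loss.

\begin{proposition}\label{prop:curv}
Assume Conditions (C1)--(C4), and let $\Lambda$ be as in \eqref{Lambda}. For every $\eta>0$ there is a constant $r_1>0$ such that, with probability tending to one,
\[
\Biggl|\,\inf_{0<\|\delta\|_H\le r_1}\frac{\langle\nabla\hQ_{1,b}(\beta^*+\delta)-\nabla\hQ_{1,b}(\beta^*),\delta\rangle}{\|\delta\|_H^2}-\Lambda\,\Biggr|\le\eta.
\]
\end{proposition}

The radius $r_1$ does not shrink with $b$. This is what allows a spectral quantity at $\beta^*$ to control orbits that start many bandwidths away.

\begin{theorem}\label{thm:sharp}
Assume Conditions (C1)--(C4), $h\to0$ and $p/N\to0$. Each conclusion below holds with probability tending to one.
\begin{enumerate}
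\item[(i)] Suppose $\liminf\Lambda>1/2$. There are constants $c,C>0$ such that the iteration is well defined from every $\beta^{(0)}\in\Theta(c)$, and each such orbit satisfies, for all $t\ge0$,
\[
\|\beta^{(t)}-\beta^*\|_\Sigma\le C\bigl\{(1-c)^t\|\beta^{(0)}-\beta^*\|_\Sigma+\sqrt{p/N}+h^2\bigr\}.
\]
\item[(ii)] Suppose $\limsup\Lambda<1/2$, $K$ is continuous, $\sqrt{p/N}=o(\min(b,h))$ and $h^2=o(b)$. The pooled estimator $\hat\beta=\argmin\hQ_h$ is the only fixed point of \eqref{iter}, and it is unstable: for some ball around $\hat\beta$, the starting points of orbits that stay in the ball form a Lebesgue null set. For the Gaussian kernel, the starting points of all convergent orbits form a null set in $\RR^p$.
\item[(iii)] Suppose $\limsup\Lambda<1/2$, $b\asymp p/n\to0$ and $f(\cdot\mid x)$ is even. Replace $\hQ_h$ by the population loss $\mathcal Q(\beta)=\EE\{\rho_\tau(y-x^\T\beta)-\rho_\tau(\varepsilon)\}$, which corresponds to infinitely many machines. Then there is an orbit of the form $\beta^{(t)}=\beta^*+(-1)^t\delta$ with $\|\delta\|_\Sigma\asymp p/n$.
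\end{enumerate}
\end{theorem}

The criterion $\Lambda>1/2$ can be solved explicitly in two regimes.

\begin{corollary}[Critical bandwidth]\label{cor:b}
Under (C1) and (C2), let $b\to0$ and $nbf(0)/p\to a\in(0,\infty]$. Then $\lim\Lambda>1/2$ if $a>c_K$ and $\lim\Lambda<1/2$ if $a<c_K$, where
\[
\frac1{c_K}=\sup_{s>0}\left\{\int\frac{sK(u)}{1+sK(u)}\,du-\frac s2\right\}.
\]
For the uniform kernel on $[-1,1]$, $c_K=3+2\sqrt2$.
\end{corollary}

In this regime the local quantile regression estimator has error $O_\PP(\sqrt{p/n})$, so it lies in the ball of Theorem~\ref{thm:sharp}(i). Above the threshold, $O(\log m)$ rounds from this start give the full-sample rate when $h\lesssim(p/N)^{1/4}$.

For the Gaussian kernel, numerical evaluation gives $c_K\approx3.11$. The threshold can therefore matter at ordinary sample sizes. One simulation of \citet{TBZ2022} has $n=300$, $p=10$ and $f(0)\approx0.18$, for which the formula gives a critical bandwidth near $0.57$. Their suggested tuning grid is about $\{0.19,0.37,0.94,1.87\}$ there, and they use the third value. That design does not satisfy (C4), so the comparison is only indicative.

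\begin{corollary}[Smallest local sample]\label{cor:n}
Under (C1), let $\varepsilon$ be independent of $x$, with a fixed density $f$ that is even and non-increasing on $[0,\infty)$. Let $b$ be fixed and $p/n\to\gamma\in(0,1)$, and define
\[
\gamma^*=\int\Bigl(\sqrt{f(u)}-\sqrt{f(0)/2}\Bigr)_+^2\,du .
\]
If $\gamma>\gamma^*$, then $\lim\Lambda<1/2$ for every kernel and bandwidth. If $\gamma<\gamma^*$, then $\lim\Lambda>1/2$ for $K_b\propto\bigl(\sqrt{2f/f(0)}-1\bigr)_+$. In all cases $\gamma^*\le1/(6+4\sqrt2)$.
\end{corollary}

The value of $1/\gamma^*$ is about $24.5$ for normal errors and $55.1$ for Laplace errors. In particular, for median regression with symmetric unimodal errors, ten local observations per coefficient are never enough for \eqref{iter}.

\begin{remark}[Damping and averaging]
The thresholds concern the iteration \eqref{iter} itself. If the global gradient is multiplied by a fixed $\alpha\in(0,1]$, the proof of Theorem~\ref{thm:sharp} applies with $\alpha/2$ in place of $1/2$.

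Averaging also helps below the threshold. For $b>0$, the optimality condition in \eqref{iter} makes $\sum_t\nabla\hQ_h(\beta^{(t)})$ telescope. In the setting of Theorem~\ref{thm:order}(i), Lemmas~\ref{lem:wedge} and~\ref{lem:global} then show that the mean of $\beta^{(T)},\dots,\beta^{(2T-1)}$ has error $\lesssim\sqrt{q/N}+h^2+q/(nT)+(q/n)^2$ once $T\ge C\log(n/q)$.
\end{remark}

\begin{remark}[What is not proved]
The exact constant is established only under (C4). When $p/n$ does not tend to zero, the ball in Theorem~\ref{thm:sharp}(i) need not contain the local estimator. Part (iii) exhibits one orbit of amplitude $p/n$; we do not determine the amplitude of a typical non-convergent orbit.
\end{remark}

\subsection{Comparison with prior work}

The closest work is \citet{TBZ2022}; \citet{JY2021} proposed a similar algorithm concurrently. Theorem~\ref{thm:order} lowers the requirement $b\gtrsim\sqrt{p/n}$ of the former to $b\gtrsim p/n$. It also removes the lower bound on $h$ and the link between $b$ and the initial error. At their recommended bandwidth $b\asymp(p/n)^{1/3}$, their contraction factor is smaller than ours, since our aim is to find the boundary of convergence.

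Unsmoothed global gradients have been used with other local corrections by \citet{CLMY2020}, and \citet{WL2020} gave upper bounds for a surrogate built from the unsmoothed check loss. Later work treats sparse models \citep{WS2024}, shorter messages \citep{CJYZ2026} and other local summaries \citep{LW2026}. To our knowledge, none of this work gives a necessary condition on the local bandwidth or an exact convergence threshold. For smooth losses, the usual analysis assumes that the local and global Hessians are uniformly close \citep{SSZ2014,FGW2023}. Near our threshold, the local Hessian is not close to $H$ even at $\beta^*$.

For least squares the iteration is linear, and its stability condition $(1-\sqrt{p/n})^2>1/2$ follows from the edge of the law of \citet{MP1967}. Calculations of this kind are familiar from Hessian sketching \citep{LP2020}. They explain the number $6+4\sqrt2$, but say nothing about the nonlinear regime.

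Several of our tools are borrowed. Gordon's theorem is applied to all projections of a Gaussian sample as in \citet{MZ2022}. Lemma~\ref{lem:rearr} is a dual form of a rearrangement inequality in the spirit of \citet{L1953}. Lemma~\ref{lem:edge} uses the resolvent method of \citet{SB1995}, and the null-set argument follows that of \citet{LSJR2016} for gradient descent.

\appendix
\section{Proof of Main Results}

\subsection{Supporting lemmas}

The iteration is equivariant under translations of $\beta$ and invertible linear maps of $x$. We therefore take $\beta^*=0$ and $H=I_p$. Then $|\cdot|\asymp\|\cdot\|_\Sigma$, the vector $x$ is sub-Gaussian with bounded constant, and $\EE\{f(0\mid x)(x^\T u)^2\}=|u|^2$. Write $\phi=\hQ_{1,b}$, $r_*=\sqrt{q/N}+h^2$ and
\[
D(\beta)=\nabla\phi(\beta)-\nabla\phi(0)=\avg\psi_{\varepsilon_i}(x_i^\T\beta)x_i,\qquad
\psi_\varepsilon(a)=\int_0^aK_b(\varepsilon-s)\,ds .
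\]
For $b=0$, $\psi_\varepsilon(a)=\one(\varepsilon<a)-\one(\varepsilon<0)$, with any intermediate value allowed at $a=\varepsilon$. By convexity, $r\mapsto\langle D(ru),u\rangle$ is non-decreasing. For $b>0$, the step \eqref{iter} is equivalent to
\begin{equation}\label{dual}
D(\beta^{(t+1)})=D(\beta^{(t)})-\nabla\hQ_h(\beta^{(t)}).
\end{equation}
Let $p\le q\le n$, and let $\chi_L(z)=\max\{-L,\min(z,L)\}$. The first four lemmas are proved in Appendix~\ref{app:aux}. They assume (C1)--(C3). Lemmas~\ref{lem:wedge} and~\ref{lem:crude} also apply to the pooled sample, with $(N,h)$ in place of $(n,b)$.

\begin{lemma}\label{lem:wedge}
With probability at least $1-2e^{-q}$, the following hold for all $\beta$, all $\rho>0$ and all unit vectors $u,v$, where $M_i=1+|x_i^\T u|+|x_i^\T v|$:
\begin{align}
\avg M_i^2\one(|\varepsilon_i|\le\rho M_i)&\lesssim\rho+\frac qn,& |D(\beta)|&\lesssim|\beta|+\frac qn,\label{wedge1}\\
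\intertext{and, if $b>0$,}
\avg M_i^2K_b(\varepsilon_i/2)&\lesssim1+\frac q{nb},& |D(\beta)|&\lesssim\Bigl(1+\frac q{nb}\Bigr)|\beta|.\label{wedge2}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:global}
With probability at least $1-Ce^{-q}$, we have $|\nabla\hQ_h(\beta)-\beta|\lesssim|\beta|^2+r_*$ for all $\beta$.
\end{lemma}

\begin{lemma}\label{lem:crude}
(a) For each $\eta>0$ there are $L,C_\eta,c_\eta>0$ such that, if $C_\eta q/n\le b\le c_\eta$, then with probability at least $1-e^{-q}$,
\[
\inf_{|u|=1}\avg K_b(|\varepsilon_i|+b/L)\,\chi_L(x_i^\T u)^2\ge1-\eta .
\]
(b) There are $C_1,c_1>0$ such that, with probability at least $1-Ce^{-q}$, we have $\langle D(\beta),\beta\rangle\ge0.6|\beta|^2$ for all $\beta$ with $C_1q/n\le\max(|\beta|,b)\le c_1$.
\end{lemma}

\begin{lemma}\label{lem:edge}
Assume also (C4). For each $\eta>0$ there is $c>0$ such that, with probability tending to one, there is a subspace $E$ of dimension at least $cp$ on which
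$n^{-1}\sum_{i\le n}K_b(\varepsilon_i)(x_i^\T u)^2\le(\Lambda+\eta)|u|^2$.
\end{lemma}

The next lemma is deterministic. It shows that curvature is needed only along segments from $\beta^*$.

\begin{lemma}\label{lem:contract}
Let $\kappa\in(0,1/2]$, $L\ge1$, $r_1>0$ and $s\ge0$. Suppose that $b>0$, that
\[
\langle D(\beta),\beta\rangle\ge(\tfrac12+\kappa)|\beta|^2\quad\text{for } s\le|\beta|\le r_1,
\]
and that $|D(\beta)|\le L(|\beta|+s)$ and $|\nabla\hQ_h(\beta)-\beta|\le L(|\beta|^2+r_*)$ for all $\beta$. There are $c,C>0$, depending only on $(\kappa,L,r_1)$, such that if $|\beta^{(0)}|+s+r_*\le c$, then the iteration is well defined and
$|\beta^{(t)}|\le C\{(1-c)^t|\beta^{(0)}|+s+r_*\}$.
The same holds for $b=0$ if, in addition, any two subgradients of $\phi$ at $\beta$ differ by at most $L\sqrt{s(|\beta|+s)}$.
\end{lemma}

\begin{proof}
If $|\theta|\le r_1/2$, the convex function $\phi(\beta)-\langle\nabla\phi(0)+\theta,\beta\rangle$ has positive radial derivative on the sphere of radius $r_1$. It therefore has minimizers, all inside that sphere. Each satisfies $D(\beta)=\theta$ for some choice of subgradient, and hence $|\beta|\le\max(s,2|\theta|)$.

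Let $b>0$ and $\theta_t=D(\beta^{(t)})$, so that $|\theta_0|\le L(|\beta^{(0)}|+s)$. If $s\le|\beta^{(t)}|\le r_1$, then
\[
|\theta_t-\beta^{(t)}|^2\le|\theta_t|^2-2\kappa|\beta^{(t)}|^2\le\Bigl(1-\frac{\kappa}{2L^2}\Bigr)|\theta_t|^2 .
\]
If $|\beta^{(t)}|<s$, then $|\theta_t-\beta^{(t)}|\le3Ls$. In either case \eqref{dual} gives
\[
|\theta_{t+1}|\le\Bigl(1-\frac\kappa{4L^2}\Bigr)|\theta_t|+3Ls+L\bigl(4|\theta_t|^2+s^2+r_*\bigr).
\]
While $|\theta_t|\le\min\{r_1/2,\kappa/(32L^3)\}$, the right-hand side is at most $\{1-\kappa/(8L^2)\}|\theta_t|+4L(s+r_*)$. For small $c$, induction keeps $|\theta_t|$ in this range and yields the claim.

For $b=0$, let $\theta_t$ correspond to the subgradient given by the optimality condition of the previous step. Using another subgradient in \eqref{iter} perturbs $\theta_t$ by at most $L\sqrt{2s(|\theta_t|+s)}\le\kappa|\theta_t|/(16L^2)+Cs$, which the recursion absorbs.
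\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

For (i), apply Lemma~\ref{lem:contract} with $\kappa=0.1$ and $r_1=c_1$. Take $s=0$ if $b\ge C_1q/n$, and $s=C_1q/n$ otherwise. Lemmas~\ref{lem:wedge}, \ref{lem:global} and~\ref{lem:crude}(b) supply the hypotheses for $b>0$.

For $b=0$ we check the additional hypothesis. Any $p+1$ of the $x_i$ are linearly dependent and the errors have conditional densities, so almost surely no $\beta$ fits more than $p$ observations exactly. A fitted observation satisfies $|\varepsilon_i|\le|\beta|M_i$ with $u=\beta/|\beta|$. By the Cauchy--Schwarz inequality and \eqref{wedge1}, two subgradients differ by at most $C\{(p/n)(|\beta|+q/n)\}^{1/2}$, as required.

For (ii), take $q=p$ and $\rho=p/(16f_\infty n)$. The number of $i\le n$ with $|\varepsilon_i|\le\rho$ is binomial with mean at most $p/8$. It is therefore below $p/2$ with probability at least $1-e^{-cp}$. Suppose that $\beta=ru$, with $|u|=1$ and $r\le p/n$, fits $p$ local observations. At least $p/2$ of them have $r|x_i^\T u|=|\varepsilon_i|>\rho$. By \eqref{wedge1}, $(p/2)(\rho/r)^2\lesssim nr+p\le2p$, so $r\gtrsim p/n$. \qed

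\subsection{Proof of Proposition~\ref{prop:curv}}

Almost surely $K_b$ is continuous at every $\varepsilon_i$. Letting $\delta\to0$ within the subspace of Lemma~\ref{lem:edge} shows that the infimum is at most $\Lambda+\eta$. The lower bound rests on the following inequality.

\begin{lemma}\label{lem:rearr}
Fix $\lambda>0$. For $\xi,s,w\ge0$, define
\[
\mu_\xi(s,w)=\int_0^w\zeta(t)\one\{s<\zeta(t)\}\,dt,\qquad\zeta(t)=\frac{\lambda\xi}{\lambda+t}.
\]
Then $\mu_\xi(s,w)$ is non-decreasing in $\xi$, $0\le\mu_\xi(s,w)\le\xi w$, and
\begin{equation}\label{mass}
\int_0^\xi\mu_\xi(s,w)\,ds=\frac{\lambda w}{\lambda+w}\,\xi^2 .
\end{equation}
For every bounded measurable $W:\RR\to[0,\infty)$ and every $z\in\RR$,
\begin{equation}\label{rearr}
z\int_0^zW(s)\,ds+\lambda(z-\xi)^2\ge\int_0^\xi\mu_\xi\bigl(s,W(s)\bigr)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The first two claims are immediate. The left-hand side of \eqref{mass} equals $\int_0^w\zeta(t)^2dt$, which gives the identity. For $z\ge0$,
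\[
\zeta\one(s<\zeta)\le z\one(s<z)+\{\zeta\one(s<\zeta)-z\one(s<z)\}\one(\zeta>z),
\]
and the last term is non-negative. Put $\zeta=\zeta(t)$ and integrate over $\{s>0,\ 0<t<W(s)\}$, enlarging the domain to $(0,\infty)^2$ for the last term. The right-hand side of \eqref{rearr} is then at most
\[
z\int_0^zW(s)\,ds+\int_0^\infty\{\zeta(t)^2-z^2\}_+\,dt=z\int_0^zW(s)\,ds+\lambda(\xi-z)_+^2 .
\]
For $z<0$, the left-hand side of \eqref{rearr} is at least its value at $z=0$.
\end{proof}

The right-hand side of \eqref{rearr} involves $W$ at one point at a time. We will take $W(s)=K_b(\varepsilon\mp rs)$, whose distribution hardly depends on $s$, however rough the path $s\mapsto W(s)$ may be.

\medskip\noindent
{\sc Step 1: reduction to a grid of radii.}
For $r>0$, put $G_r(\varepsilon,z)=z\int_0^zK_b(\varepsilon-rs)\,ds$, so that
\[
r^{-2}\langle D(ru),ru\rangle=\avg G_r(\varepsilon_i,x_i^\T u)\qquad(|u|=1).
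\]
Since $\log n=o(p)$, we have $\max_{i\le n}|x_i|^2\lesssim p$ with probability tending to one. On this event, for $r\le b/n$ the summands are at least $G_0(\varepsilon_i,x_i^\T u)$, where $G_0(\varepsilon,z)=w'z^2$ and $w'=K_b(|\varepsilon|+Cb/\sqrt n)$.

Fix a small $\eta_1>0$ and take $r_1=\eta_1$. Let $\mathcal R$ consist of $0$ and the numbers $(1+\eta_1)^jb/n\le r_1$, $j\ge0$. It has $O(\log n)$ elements. Note that $0\le\Lambda\le f_\infty/f(0)$. By monotonicity in $r$, it suffices to prove that, with probability tending to one,
\begin{equation}\label{goal}
\min_{r\in\mathcal R}\ \min_{|u|=1}\ \avg G_r(\varepsilon_i,x_i^\T u)>\Lambda-C_2\eta_1
\end{equation}
for a constant $C_2$ that does not depend on $\eta_1$.

\medskip\noindent
{\sc Step 2: a minorant whose mean is nearly free of $r$.}
Write $w=K_b(\varepsilon)$. Since $\EE w\le f_\infty$, we can choose $\lambda\le f_\infty n/p$ such that
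\[
J-\frac{\lambda p}{nf(0)}\ge\Lambda-\frac1n,\qquad\text{where } J=\frac1{f(0)}\EE\frac{\lambda w}{\lambda+w}.
\]
By the last part of (C4),
\begin{equation}\label{cond}
\EE\{\lambda w/(\lambda+w)\mid x\}=f(0\mid x)J+o(1)
\end{equation}
uniformly in $x$. Indeed, this is exact under independence, and otherwise the error is $O(b)$ by (C1).

For $\xi\in\RR$, define $\Psi_0(\varepsilon,\xi)=\xi^2\lambda w'/(\lambda+w')$ and, for $r>0$,
\[
\Psi_r(\varepsilon,\xi)=\int_0^{|\xi|}\mu_{|\xi|}\bigl(s,K_b(\varepsilon-rs\sign\xi)\bigr)\,ds .
\]
Lemma~\ref{lem:rearr}, with a reflection when $\xi<0$, gives
\begin{equation}\label{minor}
G_r(\varepsilon,z)+\lambda(z-\xi)^2\ge\Psi_r(\varepsilon,\xi)\qquad\text{for all } z,\xi\in\RR,\ r\ge0 .
\end{equation}
For $r>0$ and fixed $\xi$, translate the variable of integration separately for each $s$. Using (C1), the bound $\mu_\xi(s,w)\le\xi w$ and \eqref{mass}, we obtain
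\begin{align}
\EE\{\Psi_r(\varepsilon,\xi)\mid x\}&=\int_0^{|\xi|}\!\!\int\mu_{|\xi|}\bigl(s,K_b(t)\bigr)f(t+rs\sign\xi\mid x)\,dt\,ds\notag\\
&\ge\xi^2\,\EE\{\lambda w/(\lambda+w)\mid x\}-l_0r|\xi|^3 .\label{mean}
\end{align}
For $r=0$ the same bound holds with an error $O(\xi^2/\sqrt n)$. Taking $z=\xi$ in \eqref{minor} also shows that $\Psi_r\le K(0)\xi^2/b$ and $\EE(\Psi_r\mid x)\le f_\infty\xi^2$. Hence $\EE(\Psi_r^2\mid x)\lesssim\xi^4/b$.

\medskip\noindent
{\sc Step 3: a law of large numbers.}
Let $g\sim N(0,I_n)$ be independent of the data, and put $X_i=(x_{A,i},g_i/\sqrt{f(0)})\in\RR^{k+1}$. Then $\EE\{f(0\mid x_i)(X_i^\T\nu)^2\}=1$ for unit $\nu$. We claim that, with probability tending to one,
\begin{equation}\label{lln}
\min_{r\in\mathcal R}\ \inf_{|\nu|=1}\ \avg\Psi_r(\varepsilon_i,X_i^\T\nu)\ge J-C\eta_1 .
\end{equation}
Take a finite $\eta_1$-net of the unit sphere of $\RR^{k+1}$. If $\nu'$ is a net point within $\eta_1$ of $\nu$, then
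\[
\xi_i'=\sign(X_i^\T\nu')\,\bigl(|X_i^\T\nu'|-\eta_1|X_i|\bigr)_+
\]
lies between $0$ and $X_i^\T\nu$. By monotonicity, $\Psi_r(\varepsilon_i,X_i^\T\nu)\ge\Psi_r(\varepsilon_i,\xi_i')$. By \eqref{cond} and \eqref{mean}, the latter has mean at least $J-C\eta_1-o(1)$, and its variance is $O(1/b)$. Chebyshev's inequality and a union bound over the net and $\mathcal R$ give a failure probability of order $\log n/(nb)\lesssim\log n/p\to0$. This proves \eqref{lln}.

\medskip\noindent
{\sc Step 4: Gaussian comparison.}
Let $d=p-k$, let $Z$ be an $n\times d$ standard Gaussian matrix, and let $g'\sim N(0,I_d)$ be independent of $g$. For every closed set $S\subset\RR^n$,
\begin{equation}\label{gordon}
\PP(Z\omega\in S\text{ for some unit }\omega)\le2\,\PP\{\dist(g,S)\le|g'|\}.
\end{equation}
This follows from the min--max comparison theorem of \citet{G1985}. Compare the processes $v^\T Z\omega+g_0$ and $v^\T g+\omega^\T g'$, indexed by unit $v$ and $\omega$, where $g_0$ is an independent standard normal. Their covariances differ by $(1-v^\T v')(1-\omega^\T\omega')$, which is non-negative and vanishes when $\omega=\omega'$. Subtract $v^\T a$ from both, maximize over $v$, and minimize over $\omega$ and $a\in S$. For $t>0$ the theorem gives
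\[
\PP\Bigl\{\min_\omega\dist(Z\omega,S)+g_0<t\Bigr\}\le\PP\{\dist(g,S)-|g'|<t\}.
\]
Letting $t\downarrow0$ and using $\PP(g_0\le0)=1/2$ yields \eqref{gordon}.

Under (C4) the matrix $H$ is block diagonal, so we may normalize each block separately. The $x_{B,i}$ are then the rows of $Z/\sqrt{f(0)}$. Condition on $(x_{A,i},\varepsilon_i)_{i\le n}$. Let $S$ be the closed set of $a\in\RR^n$ such that
\[
\avg G_r\bigl(\varepsilon_i,\ x_{A,i}^\T u_A+\sigma a_i/\sqrt{f(0)}\bigr)\le\Lambda-C_2\eta_1
\]
for some $r\in\mathcal R$ and some unit vector $\nu=(u_A,\sigma)$. If \eqref{goal} fails, then $Z\omega\in S$ for some unit $\omega$.

On the other hand, suppose that $|a-g|\le|g'|$ and that \eqref{lln} holds. By \eqref{minor} with $\xi=X_i^\T\nu$, each average in the definition of $S$ is at least
\[
J-C\eta_1-\frac{\lambda|g'|^2}{nf(0)}\ge\Lambda-C\eta_1-o_\PP(1),
\]
because $|g'|^2/p\to1$ in probability and $\lambda p/n\le f_\infty$. For $C_2>C$, the right-hand side of \eqref{gordon} therefore has expectation tending to zero. This proves \eqref{goal}, and choosing $\eta_1$ small completes the proof. \qed

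\subsection{Proof of Theorem~\ref{thm:sharp}}

We take $q=p$ throughout, and work on events whose probability tends to one.

\medskip\noindent
{\sc Proof of (i).}
Apply Lemma~\ref{lem:contract} with $s=0$. Proposition~\ref{prop:curv} supplies the curvature bound, \eqref{wedge2} supplies $|D(\beta)|\lesssim|\beta|$, and Lemma~\ref{lem:global} controls the global gradient.

\medskip\noindent
{\sc Proof of (ii).}
By Lemma~\ref{lem:global}, $\hQ_h$ has positive radial derivative on a sphere of radius $Cr_*$. It thus has a minimizer with $|\hat\beta|\lesssim r_*=o(\min(b,h))$. Put $a_i=x_i^\T\hat\beta$, $A=\nabla^2\phi(\hat\beta)$ and $B=\nabla^2\hQ_h(\hat\beta)$.

We first bound $B$ from below. For unit $u$,
\[
K_h(\varepsilon_i-a_i)(x_i^\T u)^2\ge K_h(|\varepsilon_i|+h/L)\chi_L(x_i^\T u)^2-L^4h^{-2}K_h(\varepsilon_i)a_i^2,
\]
since the right-hand side is non-positive when $|a_i|>h/L$. Lemma~\ref{lem:crude}(a) and \eqref{wedge2}, applied to the pooled sample, give $\lambda_{\min}(B)\ge1-o_\PP(1)$. In particular, $\hat\beta$ is the only minimizer of $\hQ_h$, and by \eqref{dual} it is the only fixed point.

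Next we find a direction in which $A$ is small. Let $\eta_n=(r_*/b)^{1/2}\to0$. If $|a_i|\le\eta_nb$, then
\[
|K_b(\varepsilon_i-a_i)-K_b(\varepsilon_i)|\le K_b\bigl((|\varepsilon_i|-\eta_nb)_+\bigr)-K_b(|\varepsilon_i|+\eta_nb),
\]
and this bound has mean $O(\eta_n)$. Otherwise the difference is at most
\[
\Bigl(\frac{a_i}{\eta_nb}\Bigr)^2\Bigl\{K_b(\varepsilon_i/2)+\frac{K(0)}b\one(|\varepsilon_i|\le2|a_i|)\Bigr\},
\]
whose average over $i\le n$ is $O(r_*/b)$ by Lemma~\ref{lem:wedge}. As $\max_{i\le n}|x_i|^2\lesssim p$, the matrix $A-\nabla^2\phi(0)$ has trace norm $o_\PP(p)$. Taking traces over the subspace of Lemma~\ref{lem:edge}, we find a unit $u$ with $u^\T Au\le1/2-c<u^\T Bu/2$.

Change coordinates so that $B=I$. Then $A$ is positive semidefinite and has an eigenvalue below $1/2$. Let $U$ be the span of the eigenvectors with eigenvalues below $1/2$, and write $v^+$ and $v^-$ for the components of $v$ in $U$ and $U^\perp$. Both losses are twice continuously differentiable. So, given $\eta>0$, there is a closed ball around $\hat\beta$ such that the difference $v_t$ of any two orbits staying in it satisfies
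\[
Av_{t+1}=(A-I)v_t+e_t,\qquad|e_t|\le\eta(|v_t|+|v_{t+1}|).
\]
Consequently, for some $\vartheta<1$ that depends only on $A$,
\[
|v_t^+|\le\vartheta|v_{t+1}^+|+2|e_t|,\qquad|v_{t+1}^-|\le|v_t^-|+2|e_t| .
\]
Suppose that $|v_t^-|\le|v_t^+|\ne0$, and put $M=\max(|v_{t+1}^+|,|v_{t+1}^-|)$. The first inequality gives $(1-4\eta)|v_t^+|\le(\vartheta+4\eta)M$. The second gives $|v_{t+1}^-|\le(1+4\eta)|v_t^+|+4\eta M$, which is less than $M$ for small $\eta$. Thus $M=|v_{t+1}^+|$. By induction $|v_t^+|$ grows geometrically, which is impossible inside the ball.

The set $\mathcal W$ of starting points of orbits that stay in the ball therefore meets each translate of $U$ at most once. It is compact, because limits of orbits are orbits. By Fubini's theorem it is null.

Finally, let $K$ be Gaussian. Then $\det\{\nabla^2\phi(\beta)-\nabla^2\hQ_h(\beta)\}$ is analytic in $\beta$ and in the errors. Set $\beta=0$ and let $|\varepsilon_i|\to\infty$ for $i\le n$. The determinant tends to a nonzero limit provided the $x_i$, $i>n$, span $\RR^p$, which holds with probability tending to one. On this event it is almost surely nonzero at $\beta=0$, and hence nonzero for almost every $\beta$. So preimages of null sets under $\nabla\phi-\nabla\hQ_h$ are null. The Lipschitz map $\nabla\phi$ sends null sets to null sets, so by \eqref{dual} the predecessors of a null set form a null set. A convergent orbit must converge to $\hat\beta$, and therefore enters $\mathcal W$. A countable union over the time of entry completes the proof.

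\medskip\noindent
{\sc Proof of (iii).}
The population loss is even, with $\nabla\mathcal Q(\delta)=\delta+O(|\delta|^2)$. Define
\[
F(\delta)=\phi(\delta)+\phi(-\delta)-2\phi(0)-\mathcal Q(\delta).
\]
At a critical point, $D(\delta)-D(-\delta)=\nabla\mathcal Q(\delta)=-\nabla\mathcal Q(-\delta)$. By \eqref{dual}, $(-1)^t\delta$ is then an orbit. On the sphere $|\delta|=C_1p/n$, Lemma~\ref{lem:crude}(b) gives $\langle\nabla F(\delta),\delta\rangle\ge\{0.2-o(1)\}|\delta|^2>0$. So any minimizer of $F$ over the enclosed ball is a critical point. Since $F(\delta)\ge-C|\delta|^2$, it remains to show that the minimum is at most $-cb^2$.

The summand of $\phi(\delta)+\phi(-\delta)-2\phi(0)$ with $|x_i^\T\delta|=a$ is at most $a^2K_b(\varepsilon_i)+R(\varepsilon_i,a)$, where
\[
R(\varepsilon,a)=a^2\bigl\{K_b((|\varepsilon|-a)_+)-K_b(\varepsilon)\bigr\}.
\]
This function is non-decreasing in $a$, is at most $K(0)a^2/b$, and has integral $2K(0)a^3/b$ in $\varepsilon$.

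Let $r=c'b$ for a small constant $c'$. Let $u$ be uniform on the unit sphere of the subspace $E$ of Lemma~\ref{lem:edge}, chosen with $\Lambda+\eta\le1/2-c$. Since $|x_i|^2/\dim E\lesssim1$, each $|x_i^\T u|$ is, given the data, stochastically dominated by a fixed sub-Gaussian variable $V$. The variables $\EE_VR(\varepsilon_i,rV)$ are independent, bounded by $Cr^2/b$, and have mean $O(r^3/b)$. As $nr\to\infty$, Chebyshev's inequality shows that their average is at most $Cr^3/b$. Hence
\[
\EE_uF(ru)\le(\tfrac12-c)r^2+Cr^3/b-\tfrac12r^2+Cr^3\le-cr^2/2
\]
when $c'$ is small enough. \qed

\subsection{Proofs of Corollaries~\ref{cor:b} and~\ref{cor:n}}

For Corollary~\ref{cor:b}, substitute $\lambda=1/(sb)$ in \eqref{Lambda}. By (C1),
\[
\Lambda=\sup_{s>0}\frac1s\Bigl\{\int\frac{sK}{1+sK}-\frac p{nbf(0)}\Bigr\}+O(b)\ \longrightarrow\ \sup_{s>0}\frac1s\Bigl\{\int\frac{sK}{1+sK}-\frac1a\Bigr\}.
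\]
The limit exceeds $1/2$ exactly when $1/a<1/c_K$. For finite $a$, a positive supremum is attained, so a limit of at least $1/2$ forces $a\ge c_K$. For the uniform kernel, $1/c_K=\sup_{t>0}\{2t/(1+t)-t\}=(\sqrt2-1)^2$.

For Corollary~\ref{cor:n}, put $\omega=K_b/\lambda$, so that $\int\omega=1/\lambda$. The inequality $\EE\{\lambda K_b(\varepsilon)/(\lambda+K_b(\varepsilon))\}-\lambda\gamma\ge f(0)/2$ is equivalent to
\[
\gamma\le\int\Bigl\{\frac{f\omega}{1+\omega}-\frac{f(0)}2\,\omega\Bigr\},
\]
and likewise with strict inequalities. The integrand is at most $(\sqrt f-\sqrt{f(0)/2})_+^2$, with equality at $\omega=(\sqrt{2f/f(0)}-1)_+$. After normalization this function satisfies (C2). Since a positive supremum over $\lambda$ is attained, both claims about $\Lambda$ follow. Finally, $f\le f(0)$ implies $(\sqrt f-\sqrt{f(0)/2})_+^2\le(1-2^{-1/2})^2f$, and $(1-2^{-1/2})^2=1/(6+4\sqrt2)$. \qed

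\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:wedge}}

The summand in \eqref{wedge1} is at most $W_i^2$, where $W_i=(2M_i-|\varepsilon_i|/\rho)_+$ is convex in $(u,v)$. Doubling a $1/2$-net of the sphere gives a set $\mathcal N$ of at most $5^p$ vectors of norm $2$ whose convex hull contains the unit ball. It therefore suffices to bound $\sum_iW_i^2$ on $\mathcal N^2$. There, for small $c$,
\[
\EE e^{cW_i^2}-1\le\EE\bigl\{e^{4cM_i^2}\one(|\varepsilon_i|\le2\rho M_i)\bigr\}\lesssim\rho .
\]
By Chernoff's inequality and a union bound, $\max_{\mathcal N^2}\sum_iW_i^2\lesssim n\rho+p$ with probability at least $1-e^{-n\rho}$. Taking $\rho=2^jq/n$, $j\ge0$, and using monotonicity in $\rho$ proves the first bound in \eqref{wedge1}.

Off a countable set, $K(t)=\int\one(|t|\le s)\,\pi(ds)$ for a measure $\pi$ with mass at most $K(0)$ and $\int2s\,\pi(ds)=1$. Integrating the bound just proved, with $\rho=2bs$, gives the first bound in \eqref{wedge2}.

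Now let $\beta=ru$ and $a=x^\T\beta$. If $|\varepsilon|\le2|a|$, then $|\psi_\varepsilon(a)|\le\min\{1,K(0)|a|/b\}$. These observations contribute at most $C\min(1,r/b)(r+q/n)$ to $v^\T D(\beta)$. For the others, $|\psi_\varepsilon(a)|\le|a|K_b(\varepsilon/2)$, so they contribute at most $Cr\{1+q/(nb)\}$. This proves the second bound in \eqref{wedge2}, and the second bound in \eqref{wedge1} when $b\ge q/n$.

If $b<q/n$, bound the second group instead by $|\psi_\varepsilon(a)|\le\int\one(|\varepsilon|\le2b|t|)K(t)\,dt$. Its contribution is then at most $C(b+q/n)\lesssim q/n$. \qed

\subsection{Proof of Lemma~\ref{lem:global}}

Let $e$ be the vector with $x^\T e\equiv1$, so that $|e|^2=f(0)$. Since $\nabla\hQ_h(\beta)=\int\nabla\hQ_0(\beta+hte)K(t)\,dt$ and $K$ has mean zero and finite variance, it suffices to treat $h=0$. By (C1) and (C3), $|\EE\nabla\hQ_0(\beta)-\beta|\lesssim|\beta|^2$. A sub-Gaussian tail bound over $\mathcal N$ gives $|\nabla\hQ_0(0)|\lesssim\sqrt{q/N}$ with probability at least $1-e^{-q}$.

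Let $P_N$ and $P$ denote the empirical and true laws. It remains to bound $(P_N-P)\{(x^\T v)_+\one_E\}$ uniformly over unit $v$ and $\beta$, where $E$ is one of
\[
\{0\le\varepsilon<x^\T\beta\},\qquad\{x^\T\beta\le\varepsilon<0\},\qquad\{\varepsilon=x^\T\beta\}.
\]
The last set accounts for the choice of subgradient. Each has probability $O(|\beta|)$. With $t_0=C\sqrt{\log(eN/q)}$, write
\[
(x^\T v)_+=\int_0^{t_0}\one(x^\T v>t)\,dt+(x^\T v-t_0)_+ .
\]
The second term is convex in $v$, and $\EE\exp\{(x^\T v-t_0)_+\}-1\lesssim q/N$ on $\mathcal N$. As in the previous proof, its empirical and true means are $O(q/N)$ uniformly in $v$.

The sets $E'=E\cap\{x^\T v>t\}$ are intersections of boundedly many half-spaces in $\RR^{p+1}$, so they form a class of VC dimension $O(p)$. By the relative VC inequalities \citep[Theorem~5.1]{BBL2005}, with probability at least $1-Ce^{-q}$ they all satisfy
\[
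|P_N(E')-P(E')|\lesssim\sqrt{P(E')\varpi}+\varpi,\qquad\varpi=(q/N)\log(eN/q).
\]
The first term therefore contributes at most a constant times
\[
t_0\bigl(\sqrt{|\beta|\varpi}+\varpi\bigr)\le|\beta|^2+(t_0^2\varpi)^{2/3}+t_0\varpi\lesssim|\beta|^2+\sqrt{q/N},
\]
which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:crude}}

(a) Put $w'=K_b(|\varepsilon|+b/L)$. Its integral in $\varepsilon$ is at least $1-2K(0)/L$. For large $L$ and small $b$, (C1) and (C3) show that the summand has mean at least $1-\eta/2$. The summand vanishes at $u=0$ and is $2L$-Lipschitz in $w'x^\T u$. By symmetrization and the contraction principle \citep[Theorem~4.12]{LT1991}, the expected maximal deviation from the mean is at most $C\{\EE(w'^2|x|^2)/n\}^{1/2}\lesssim\sqrt{p/(nb)}$. The summand and its second moment are $O(1/b)$. Talagrand's inequality \citep{B2002} then bounds the maximal deviation by $\eta/2$ with probability at least $1-e^{-cnb}\ge1-e^{-q}$, provided $C_\eta$ is large.

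(b) Fix $r>0$ and put $\rho=\max(r,b)$. Let $\Gamma_\varepsilon(a)=2\int_{a/2}^a\psi_\varepsilon(s)\,ds$. Then $0\le\Gamma_\varepsilon(a)\le a\psi_\varepsilon(a)$, and $\Gamma_\varepsilon$ is non-decreasing as $a$ moves away from zero. Hence
\[
r^{-2}\langle D(ru),ru\rangle\ge\avg r^{-2}\,\Gamma_{\varepsilon_i}\bigl(r\chi_L(x_i^\T u)\bigr)\one(|\varepsilon_i|\le2L\rho).
\]
For $|a|\le L\rho$, the integral of $\Gamma_\varepsilon(a)$ over $|\varepsilon|\le2L\rho$ is at least $\frac34a^2\int_{-L}^LK$. The summand thus has mean at least $0.7$ when $L$ is large and $\rho\le c_1$.

Since $|\psi_\varepsilon(a)|\le\min\{1,K(0)|a|/b\}$, the summand is $O(1/\rho)$-Lipschitz in $x_i^\T u\,\one(|\varepsilon_i|\le2L\rho)$. The summand and its second moment are $O(1/\rho)$. As in (a), if $n\rho\ge C_1q$, then the average is at least $0.65$ for all unit $u$, with probability at least $1-e^{-cn\rho}$.

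Apply this on a geometric grid of radii with ratio $1.05$. Start the grid at $C_1q/n$ if $b<C_1q/n$, and at $b/L_0^2$ otherwise, where $L_0$ is the constant from (a) for $\eta=0.4$. The failure probabilities sum to $O(e^{-q})$. Monotonicity in $r$ gives the constant $0.65/1.05>0.6$ between grid points. For $r\le b/L_0^2$, we have
\[
r^{-1}z\,\psi_\varepsilon(rz)\ge K_b(|\varepsilon|+b/L_0)\,\chi_{L_0}(z)^2,
\]
so (a) covers the remaining radii. \qed

\subsection{Proof of Lemma~\ref{lem:edge}}

Let $d=p-k$, and write $x_{B,i}=g_i/\sqrt{f(0)}$ with $g_i\sim N(0,I_d)$. On the $x_B$ block, the quadratic form has matrix
\[
A=\frac1d\sum_{i=1}^na_ig_ig_i^\T,\qquad a_i=\frac{d\,K_b(\varepsilon_i)}{nf(0)} .
\]
Since $nb\to\infty$, both $d^{-1}\sum_ia_i$ and $d^{-1}\tr A$ are at most a constant $C_3$ with probability tending to one.

Put $\theta=\Lambda+\eta/2$ and $z=\theta+\mathrm i\upsilon$, where $\upsilon\in(0,1/2)$ is a small constant. Let $s=d^{-1}\tr(A-z)^{-1}$ and $s_i=d^{-1}g_i^\T(A_{(i)}-z)^{-1}g_i$, where $A_{(i)}$ omits the $i$th term. The Sherman--Morrison formula gives
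\[
1+zs=\frac1d\sum_{i=1}^n\frac{a_is_i}{1+a_is_i}.
\]
A rank-one perturbation changes the trace of the resolvent by at most $1/\upsilon$. Together with the variance of a Gaussian quadratic form, this gives $\EE(|s_i-s|\mid\varepsilon_1,\dots,\varepsilon_n)\lesssim1/(\upsilon\sqrt d)$. Also $zs$ and $zs_i$ have non-negative imaginary parts, so $|1+a_is|$ and $|1+a_is_i|$ are at least $\upsilon/|z|$. It follows that
\begin{equation}\label{mp}
1+zs=\frac1d\sum_{i=1}^n\frac{a_is}{1+a_is}+o_\PP(1).
\end{equation}

Consider the event that fewer than $\upsilon^2d$ eigenvalues $\lambda_j$ of $A$ lie below $\Lambda+\eta$. On this event, put
\[
s_0=\frac1d\sum_{\lambda_j\ge\Lambda+\eta}\frac1{\lambda_j-\theta}.
\]
Then $|s-s_0|\le(1+4/\eta^2)\upsilon$, and the trace bound gives $1/(8C_3)\le s_0\le2/\eta$. For small $\upsilon$, the point $s$ lies in the right half-plane, where $s\mapsto as/(1+as)$ is $a$-Lipschitz. So \eqref{mp} yields
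\[
\theta=\frac1d\sum_{i=1}^n\frac{a_i}{1+a_is_0}-\frac1{s_0}+O(\upsilon)+o_\PP(1).
\]
For each fixed $s_0$, the normalized sum has variance $O(1/(nb))$. It is also Lipschitz in $s_0$ on the interval above, so it may be replaced by its mean uniformly. With $\lambda=nf(0)/(ds_0)$, we obtain
\[
\theta=\frac1{f(0)}\Bigl\{\EE\frac{\lambda K_b(\varepsilon)}{\lambda+K_b(\varepsilon)}-\frac{\lambda d}n\Bigr\}+O(\upsilon)+o_\PP(1)\le\Lambda+O(\upsilon)+o_\PP(1).
\]
For small $\upsilon$ this contradicts $\theta=\Lambda+\eta/2$. The event therefore has probability tending to zero, and we may take $E$ to be the span of the eigenvectors with eigenvalues below $\Lambda+\eta$. \qed

\end{document}
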